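\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\TV}{{\rm TV}}
\newcommand{\var}{{\rm var}}

\begin{document}
\title[Asymptotic Sufficiency of Ranks for I.I.D. Diffusion Paths]{Asymptotic Sufficiency of Ranks, up to a Common Shift, for I.I.D. Diffusion Paths with a Smooth Compactly Supported Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Take $N$ independent paths of a scalar diffusion on a fixed time interval. The starting point is known, the diffusion coefficient is $1$, and the unknown drift lies in a $C^m$ ball of functions supported in a given bounded interval. At $n$ equally spaced dates, only the order of the paths is recorded. We prove that if $m\geqslant\mathfrak c$ and $n\geqslant N^{\mathfrak c/m}$, where $\mathfrak c$ is an absolute constant, then these rankings are asymptotically equivalent, in Le Cam's sense, to the continuous observation of all the differences between the paths. Together with the $n$ cross-sectional means, they are equivalent to the continuous observation of the paths themselves. The latter equivalence fails when $n=o(N^{1/m})$.
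\end{abstract}
\maketitle
\noindent\textbf{MSC2020 subject classifications.} 62B15 ; 62G05 ; 62G30 ; 62M05.
\tableofcontents

\section{Introduction}
Fix $T>0$, and let $X^1,\dots,X^N$ be independent copies of the solution of
\begin{equation}\label{sde}
X_t=\int_0^t b(X_s)ds+W_t\textrm{ $;$ }t\in[0,T],
\end{equation}
where $W$ is a Brownian motion and the function $b$ is unknown.

The nonparametric estimation of $b$ as $N\to\infty$ has been studied by projection methods (see Comte and Genon-Catalot \cite{CGC}, Denis et al. \cite{DDM}) and by kernel methods (see Marie and Rosier \cite{MR23,MR24}). The warped estimator computed in \cite{MR24} passes the positions through an empirical distribution function before smoothing, but it still integrates against the increments $dX^i_t$. This suggests a more basic question. How much information on $b$ remains if the empirically warped paths are the \emph{only} data? We warp date by date, and set
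\[
\widehat F_t(x):=\frac1N\sum_{i=1}^N\mathbf 1_{X^i_t\leqslant x},\qquad
R^i_t:=N\widehat F_t(X^i_t),\qquad
\overline X_t:=\frac1N\sum_{i=1}^NX^i_t .
\]
So $R_t^i$ is the rank of the $i$-th path at time $t$. The array
\[
\mathbf R:=(R^i_{kT/n})_{1\leqslant i\leqslant N,\,1\leqslant k\leqslant n}
\]
is what a sequence of league tables provides. It is also what survives when the measurements undergo an unknown increasing distortion, which may change at each date.

We show that this reduction to $n$ permutations costs no more than an unknown common shift at each time. Suppose that $b$ belongs to a $C^m$ ball of functions supported in a given bounded interval, that $m\geqslant\mathfrak c$ and that $n\geqslant N^{\mathfrak c/m}$, for an absolute constant $\mathfrak c$. Then the continuous paths $(X^i-\overline X)_i$ can be simulated from $\mathbf R$, without knowing $b$, with a total variation error tending to zero uniformly in $b$. If the $n$ numbers $\overline X_{kT/n}$ are also given, the same holds for the paths $(X^i)_i$. Every estimator, test or confidence band built from the complete paths can then be reproduced from ranks and means.

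Asymptotic equivalence results for diffusions compare numerical observations with a Gaussian model or an Euler scheme (see Milstein and Nussbaum \cite{MN}, Delattre and Hoffmann \cite{DH}, Dalalyan and Rei\ss{} \cite{DR}, Genon-Catalot and Lar\'edo \cite{GCL}). The closest results on ranks are local, and concern a finite-dimensional parameter. Hallin and Werker \cite{HW} relate maximal invariants to semiparametric efficiency. Hoff et al. \cite{HNW} show that, in Gaussian copula models, the rank likelihood behaves locally like a Gaussian likelihood with unknown variances. See also Bu et al. \cite{BHK} for a parametric diffusion observed through an unknown transformation, and Chen et al. \cite{CDM} for rank trajectories of smooth functional data. We know of no earlier global equivalence between rank data and a nonparametric diffusion experiment.

The proof has two parts. First, the quadratic variation of the ranks measures the spacing of the \emph{sample}, more precisely than the sample fluctuates. So ranks and means determine the positions with an error $o(N^{-1/2})$. Second, the set of positions compatible with given ranks is convex, and log-concavity turns that error bound into a bound in total variation. We borrow the linearization of bivariate rank statistics from Ruymgaart et al. \cite{RSZ}, and the idea of drawing a latent Gaussian vector under rank constraints from Hoff \cite{Hoff}.

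Section \ref{s2} gives two risk bounds, one for the drift and one for the positions. Section \ref{s3} describes the simulation method and states the equivalence theorem, with a converse. Section \ref{s4} contains the proofs.

\medskip\noindent
\textbf{Notations and basic definitions:}
\begin{itemize}
\item $\|.\|_{C^l}$ is the largest sup-norm of the derivatives of order at most $l$. The standard Gaussian density is $\varphi$, and $\TV(\mu,\nu):=\sup_S|\mu(S)-\nu(S)|$.
\item $\mathbf X:=(X^i_t)_{i\leqslant N,\,t\in[0,T]}$ with $N\geqslant2$, and $\mathbf X-\overline X:=(X^i_t-\overline X_t)_{i,t}$. The law of a statistic $S$ under the drift $b$ is $\mathcal L_b(S)$.
\item For two statistics $S,S'$ and the class $\mathcal B$ defined below,
\[
\mathfrak d(S,S'):=\inf_{\mathsf K}\sup_{b\in\mathcal B}\TV(\mathsf K\mathcal L_b(S),\mathcal L_b(S')),
\]
where $\mathsf K$ runs over the Markov kernels. When $S$ is a function of $S'$, this is the Le Cam distance between the two experiments \cite{LC}.
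\item A \emph{$\Delta$-grid} is a subdivision $0=s_0<\dots<s_q=T$ with steps in $[\Delta,3\Delta]$. Its \emph{dates} are $s_1,\dots,s_q$. Any subdivision of mesh at most $\Delta\leqslant T$ contains a $\Delta$-grid.
\item The constants $C,c>0$ depend only on $T$ and on $A,L,m$ below.
\end{itemize}

\section{Risk bounds for rank-based estimation}\label{s2}
All the results are stated under the following assumption.

\begin{assumption}\label{ass}
For some fixed $A,L>0$ and some fixed integer $m\geqslant8$, the drift belongs to
\[
\mathcal B:=\{b\in C^m(\R):{\rm supp}(b)\subset[-A,A],\ \|b\|_{C^m}\leqslant L\}.
\]
\end{assumption}

\begin{remark}\label{rem}\normalfont
Set $B_b(x):=\int_0^xb$ and $V_b:=(b'+b^2)/2$. The law of $X$ has the density $\exp(B_b(X_T)-\int_0^TV_b(X_t)dt)$ with respect to the Wiener measure. So, as in \cite{DCFZ}, the transition density over a time $\varepsilon^2$ is $\varepsilon^{-1}\varphi((y-x)/\varepsilon)e^{r_b(\varepsilon,x,y)}$, where
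\begin{equation}\label{r}
r_b(\varepsilon,x,y):=B_b(y)-B_b(x)+\log\E\exp\Big(-\varepsilon^2\int_0^1V_b(x+s(y-x)+\varepsilon\beta_s)ds\Big)
\end{equation}
and $\beta$ is a standard Brownian bridge. By differentiation under the expectation, on $[0,\sqrt T]\times\R^2$,
\begin{equation}\label{rbound}
\|r_b\|_{C^{m-1}}\leqslant C\quad{\rm and}\quad\|r_a-r_b\|_{C^1}\leqslant C\|a-b\|_{C^2}\textrm{ $;$ }\forall a,b\in\mathcal B .
\end{equation}
Let $p_t$, $F_t$ and $Q_t$ be the density, the distribution function and the quantile function of $X_t$. Put $U_t:=F_t(X_t)$ and $\lambda_t:=p_t\circ Q_t$. A superscript indicates the drift when needed. By (\ref{rbound}), $p_t$ lies between two constant multiples of the $\mathcal N(0,t)$ density. Hence
\begin{equation}\label{lam}
c\,t^{-1/2}u(1-u)\leqslant\lambda_t(u)\leqslant Ct^{-1/2}.
\end{equation}
The Fokker-Planck equation reads $\partial_tF_t=p_t'/2-bp_t$, so that
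\begin{equation}\label{fp}
Q_t'=1/\lambda_t\quad{\rm and}\quad b\circ Q_t=\partial_tQ_t+\lambda_t'/2 .
\end{equation}
Finally, two solutions driven by the same $W$ satisfy $\|X^a-X^b\|_\infty\leqslant C\|a-b\|_\infty$ by Gronwall's lemma. The same bound follows for their quantiles and for their means.
\end{remark}

By (\ref{fp}), the warped drift $b\circ Q_t$ is determined by $\lambda$ up to a function of $t$. Since $\lambda$ is the diffusion coefficient of $U$, it can be estimated by counting overtakings. Take an $N^{-8/m}$-grid. For each step $[s,s']\subset[T/2,T]$ and each $u\in(0,1)$, put
\[
\widehat D_s(u):=\frac1N\sum_{i=1}^N\mathbf 1_{R^i_s\leqslant Nu<R^i_{s'}}\quad{\rm and}\quad
D^b_s(u):=\mathbb P_b(U_s\leqslant u<U_{s'}).
\]
Let $\widehat b\in\mathcal B$ minimize $a\mapsto\sup_{s,u}|\widehat D_s(u)-D^a_s(u)|$ over $\mathcal B$, up to $1/N$.

\begin{proposition}\label{pilot}
Set $\varrho_N:=N^{-1/2+7/m}$. Under Assumption \ref{ass}, for $N$ large enough,
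\[
\sup_{b\in\mathcal B}\mathbb P_b(\|\widehat b-b\|_{C^2}>\varrho_N)\leqslant C/N .
\]
\end{proposition}

The second bound concerns the positions. For a given grid, let $\mathcal R$ be the $\sigma$-algebra generated by the ranks and the means at its dates. A \emph{replica} of $\mathbf X$ is a process $\mathbf X'$ such that, under $\mathbb P_b$, $\mathbf X$ and $\mathbf X'$ are conditionally i.i.d. given $\mathcal R$.

\begin{proposition}\label{rigid}
There exists an absolute constant $\gamma\in(0,1/4]$ with the following property. Under Assumption \ref{ass}, for every $\Delta$-grid with $\Delta\geqslant N^{-2/5}$ and each of its dates $s$,
\begin{equation}\label{l1}
\E\Big(\frac1N\sum_{i=1}^N|X^i_s-X'^i_s|\Big)\leqslant\frac{C\Delta^\gamma}{\sqrt N}.
\end{equation}
Moreover, if $s\geqslant\Delta^{4\gamma}$, then
\begin{equation}\label{cdf}
\sup_{x\in\R}\E[\var(\widehat F_s(x)|\mathcal R)]\leqslant\frac{C\Delta^{4\gamma}}N .
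\end{equation}
\end{proposition}

\noindent
Proposition \ref{rigid} calls for two comments.
\begin{itemize}
\item Someone who knows $b$ would estimate $X^i_s$ by $Q_s(R^i_s/(N+1))$. The error is then that of a sample quantile, of order $N^{-1/2}$. The gain $\Delta^\gamma$ comes from the rankings at the neighboring dates.
\item The Fisher information is asymptotically preserved as soon as $\Delta\to0$, however slowly. Indeed, the score in a direction $h\in\mathcal B$ is
\[
S_h=\sum_{i=1}^N\Big[B_h(X^i_T)-\int_0^T(h'/2+bh)(X^i_t)dt\Big].
\]
Replace the integral by a Riemann sum and drop the dates before $\Delta^{4\gamma}$. The error has a variance at most $CN\Delta^{4\gamma}$. Up to a constant, each remaining sum $\sum_if(X^i_s)$ equals $-N\int f'\widehat F_s$. So, by (\ref{cdf}), the lost information $\E[\var(S_h|\mathcal R)]$ is at most $CN\Delta^{4\gamma}$, out of a total of order $N$ when $h\neq0$.
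\end{itemize}

\section{A simulation method and the asymptotic sufficiency of ranks}\label{s3}
Put $\mathfrak c:=24/\gamma$, and suppose that $m\geqslant\mathfrak c$ and $n\geqslant N^{\mathfrak c/m}$. Set
\[
\Delta:=N^{-8/(\gamma m)}\in[N^{-1/3},N^{-32/m}].
\]
For $N$ large enough, the observation dates contain a $\Delta$-grid $(s_k)_{k\leqslant q}$. This grid contains an $N^{-8/m}$-grid, on which $\widehat b$ is computed. The other dates are not used. From now on, a time index $k$ stands for $s_k$, and $\Delta_k:=s_k-s_{k-1}$.

Let $E$ be the space of the arrays $y=(y^i_k)_{i\leqslant N,\,1\leqslant k\leqslant q}$ such that $\sum_iy^i_k=0$ for all $k$. It is equipped with
\[
\|y\|^2:=\sum_{i,k}\frac{(y^i_k-y^i_{k-1})^2}{\Delta_k}\qquad(y^i_0:=0),
\]
and with the corresponding standard Gaussian measure $\mathsf g$. The arrays having the observed ranks form an open convex cone $\mathcal C\subset E$. For $x\in\R^q$ and $x_0:=0$, put
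\[
G_b(x):=\sum_{k=1}^qr_b(\sqrt{\Delta_k},x_{k-1},x_k).
\]
Denote by ${\rm lin}(x)$ the linear interpolation of $x$ on $[0,T]$, and by $\tau$ the coordinatewise projection on $[-A-2,A+2]$. The method has three stages.
\begin{enumerate}
\item Compute $\widehat X^i_k:=Q^{\widehat b}_{s_k}(R^i_k/(N+1))$, $\widehat\theta^i_k:=\partial_kG_{\widehat b}(\tau\widehat X^i)$ and $\widehat\mu_k:=\int_0^1Q^{\widehat b}_{s_k}$.
\item Draw $Y^*$ from the probability measure proportional to
\[
\mathbf 1_{\mathcal C}(y)\exp\Big(\sum_{i,k}\widehat\theta^i_ky^i_k\Big)\mathsf g(dy).
\]
\item Independently for each $i$ and each step $[s_{k-1},s_k]$, draw $Z^{*i}$ from the law of the Brownian bridge from $0$ to $0$ on that step, reweighted by
\[
z\longmapsto\exp\Big(-\int_{s_{k-1}}^{s_k}V_{\widehat b}({\rm lin}(Y^{*i}+\widehat\mu)_t+z_t)dt\Big).
\]
\end{enumerate}
These stages use the ranks only. When the means are available, set
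\[
X^{*i}:={\rm lin}\big((Y^{*i}_k+\overline X_k)_k\big)+Z^{*i}.
\]
The means cancel in $\mathbf X^*-\overline{X^*}$, which can therefore be simulated from $\mathbf R$ alone.

\begin{theorem}\label{main}
Under Assumption \ref{ass}, if $m\geqslant\mathfrak c$ and $n\geqslant N^{\mathfrak c/m}$, then for $N$ large enough,
\begin{equation}\label{cond}
\sup_{b\in\mathcal B}\E_b\big[\TV(\mathcal L_b(\mathbf X|\mathcal R),\mathcal L(\mathbf X^*|\mathcal R))\big]\leqslant C(\log N)^{-1/4}.
\end{equation}
Consequently, as $N\to\infty$,
\[
\mathfrak d(\mathbf R,\mathbf X-\overline X)\longrightarrow0\quad{\rm and}\quad
\mathfrak d\big((\mathbf R,(\overline X_{kT/n})_{k\leqslant n}),\mathbf X\big)\longrightarrow0 .
\]
\end{theorem}

For the second equivalence, the order $1/m$ of the exponent cannot be improved, even when the exact positions are recorded.

\begin{proposition}\label{converse}
Under Assumption \ref{ass}, if $n=o(N^{1/m})$, then
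\[
\liminf_{N\to\infty}\mathfrak d\big((X^i_{kT/n})_{i,k},\mathbf X\big)\geqslant1/2 .
\]
\end{proposition}

\noindent
The following remarks describe the scope of Theorem \ref{main}.
\begin{itemize}
\item The ranks are a function of $\mathbf X-\overline X$. So the first equivalence says that they retain all the information they possibly could.
\item Suppose that one observes $\psi_k(X^i_{kT/n})$, where the $\psi_k$ are unknown strictly increasing maps. These data determine $\mathbf R$. Under the conditions of the theorem, they are therefore asymptotically at least as informative as the continuous paths known up to a common time-dependent shift.
\item The simulated positions are also close to the true ones. By (\ref{cond}), $\mathbf X^*$ can be coupled with a replica. Then (\ref{l1}) gives $N^{-1}\sum_i|X^{*i}_k-X^i_k|=O_{\mathbb P}(N^{-1/2-8/m})$ at each date of the grid.
\item A known smooth diffusion coefficient $\sigma$, bounded and bounded below by a positive constant, is removed by the Lamperti transform. This transform leaves the ranks unchanged. Assumption \ref{ass} and the means then refer to the transformed process.
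\item The constant $\mathfrak c$ given by the proof is large and has not been optimized. The theorem does not cover the merely Lipschitz drifts allowed in \cite{MR24}, nor drifts which are unknown on the whole line.
\end{itemize}

\section{Proofs}\label{s4}

\subsection{Proof of Proposition \ref{pilot}}
Put $\delta:=N^{-8/m}$. By Remark \ref{rem}, there exists $u_0\in(0,1/2)$ such that $Q^b_T(u_0)<-A$ and $Q^b_T(1-u_0)>A$ for all $b\in\mathcal B$. Let $I:=[u_0,1-u_0]$. On $[T/2,T]\times I$, the functions $\lambda^b$ are bounded in $C^{m-1}$ and bounded away from $0$, uniformly in $b$. For $a,b\in\mathcal B$, let $f$ be the restriction of $\lambda^a-\lambda^b$ to this rectangle.

\medskip\noindent
\textbf{Step 1.} We show that
\begin{equation}\label{stab}
\|a-b\|_\infty\leqslant C\rho\quad{\rm with}\quad\rho:=\|f\|_{C^1}.
\end{equation}
Since $b(Q_T(u_0))=0$, (\ref{fp}) gives, for $u\in I$,
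\[
Q_T(u)-Q_T(u_0)=\int_{u_0}^u\frac1{\lambda_T},\qquad
b(Q_T(u))=\int_{u_0}^u\partial_t\Big(\frac1{\lambda_t}\Big)\Big|_{t=T}+\frac{\lambda'_T(u)-\lambda_T'(u_0)}2 .
\]
Let $z:=Q^a_T(u_0)-Q^b_T(u_0)$. On $I$, both $|Q^a_T-Q^b_T-z|$ and $|a\circ Q^a_T-b\circ Q_T^b|$ are at most $C\rho$. Since $a$ is Lipschitz, $|a(x+z)-b(x)|\leqslant C\rho$ for $x\in Q^b_T(I)$. For the other $x$, one has $b(x)=0$, and $x+z$ is within $C\rho$ of $\R\setminus[-A,A]$. So the bound holds on $\R$.

Now drive $X^a$ and $X^b$ by the same $W$. The difference $H:=X^a-z-X^b$ satisfies $H_0=-z$ and $\dot H_t=l_tH_t+O(\rho)$, with $|l_t|\leqslant L$. If $z\geqslant0$, then $H_T\leqslant-ze^{-LT}+C\rho$ a.s. Comparing the $u_0$-quantiles of $X^a_T-z$ and $X^b_T$, which are equal, gives $z\leqslant C\rho$. The case $z<0$ is symmetric, and (\ref{stab}) follows.

\medskip\noindent
\textbf{Step 2.} Fix a step $[s,s']\subset[T/2,T]$ and $u\in I$. For $0<\varepsilon\leqslant\sqrt{s'-s}$, put $x:=Q_s(u)$, $x':=Q_{s+\varepsilon^2}(u)$ and $\xi:=(x'-x)/\varepsilon$. Then $\varepsilon^{-1}\mathbb P_b(U_s\leqslant u<U_{s+\varepsilon^2})$ equals
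\[
\mathcal D_b(\varepsilon):=\int_0^\infty\!\!\int_0^\infty p_s(x-\varepsilon y)\varphi(y+z+\xi)e^{r_b(\varepsilon,x-\varepsilon y,x'+\varepsilon z)}dydz ,
\]
and $\mathcal D_b(0^+)=\lambda_s(u)/\sqrt{2\pi}$. Recall that $\partial_tQ_t=(b-p_t'/(2p_t))\circ Q_t$. By Remark \ref{rem}, the quantities $x,x',\xi,\partial_\varepsilon x',\partial_\varepsilon\xi$ are therefore bounded, and Lipschitz in $b$ for $\|.\|_{C^2}$. The functions $p_s$ and $r_b$ are bounded in $C^2$, and their dependence on $b$ is Lipschitz from $C^2$ to $C^1$. Differentiating under the integral gives $|\mathcal D_a'-\mathcal D_b'|\leqslant C\|a-b\|_{C^2}$. Hence
\begin{equation}\label{node}
|f(s,u)|\leqslant C\delta^{-1/2}|D^a_s(u)-D^b_s(u)|+C\delta^{1/2}\|a-b\|_{C^2}.
\end{equation}

\medskip\noindent
\textbf{Step 3.} The sets $\{i:R^i_s\leqslant Nu\}$ and $\{i:U^i_s\leqslant u\}$ are nested, and the first one has $\lfloor Nu\rfloor$ elements. Apply the Vapnik-Chervonenkis inequality for quadrants to the pairs $(U^i_s,U^i_{s'})$, and take a union bound over the steps. With probability at least $1-C/N$,
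\[
\sup_{s,u}|\widehat D_s(u)-D^b_s(u)|\leqslant C\sqrt{\log N/N}.
\]
On this event, $a=\widehat b$ satisfies $\sup_{s,u}|D^a_s-D^b_s|\leqslant C\sqrt{\log N/N}$.

Put $d:=\|a-b\|_{C^2}$. Lagrange interpolation in time on $m-1$ consecutive nodes and (\ref{node}) give
\begin{equation}\label{sup}
\|f\|_\infty\leqslant C\big(N^{-1/2+4/m}\sqrt{\log N}+\delta^{m-1}+\delta^{1/2}d\big).
\end{equation}
By the Landau-Kolmogorov inequalities, $\|f\|_{C^1}\leqslant C\|f\|_\infty^{1-1/(m-1)}$ and $d\leqslant C\|a-b\|_\infty^{1-2/m}$. With (\ref{stab}), this yields $d\leqslant C\|f\|_\infty^{1-4/m}$. If the last term of (\ref{sup}) is the largest, then $d\leqslant C\delta^{(m-4)/8}\leqslant CN^{-1/2}$. Otherwise, $d\leqslant CN^{-1/2+6/m}\sqrt{\log N}$. In both cases, $d\leqslant\varrho_N$ for $N$ large enough. \qed

\subsection{Proof of Proposition \ref{rigid}}
We first prove (\ref{cdf}). Since $\var(\widehat F_s(x))\leqslant1/N$, we may assume that $\Delta$ is small. Let $M\in[8,\Delta^{-1/4}]$, and fix a date $s\geqslant1/M$. In this proof, $O_*(a)$ denotes a quantity bounded by $CM^{\mathfrak p}a$ for some \emph{absolute} exponent $\mathfrak p\geqslant0$. For a random variable, the bound is on the $\mathbb L^2$ norm.

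For $t\geqslant1/(2M)$, the derivatives of order at most $4$ of $(t,x)\mapsto F_t(x)$ are $O_*(1)$, uniformly in $x$. By (\ref{lam}), the derivatives of order at most $3$ of $\lambda$ and $1/\lambda$ are then $O_*(1)$ for $u\in J:=[1/(4M),1-1/(4M)]$. Moreover,
\begin{equation}\label{four}
\E[(U_{t'}-U_t)^4]=O_*((t'-t)^2)\textrm{ $;$ }t,t'\geqslant1/(2M).
\end{equation}

\medskip\noindent
\textbf{Step 1.} The process $U$ has the same local moments forward and backward in time. Let $t,t'\in[1/(2M),T]$ with $t'=t\pm\varepsilon^2$, and condition on $X_t=x$, where $u:=F_t(x)\in J$. By (\ref{r}), and by Bayes' formula in the backward case, $Z:=(X_{t'}-x)/\varepsilon$ has the density
\[
\varphi(z)\big[1+\varepsilon z\,b_\pm(x)+O_*(\varepsilon^2(1+z^2))\big]\quad{\rm with}\quad b_+:=b,\quad b_-:=p_t'/p_t-b .
\]
In addition, for every $z\in\R$,
\[
F_{t'}(x+\varepsilon z)-u=\varepsilon zp_t(x)+\varepsilon^2\big(z^2p_t'(x)/2\pm\partial_tF_t(x)\big)+O_*(\varepsilon^3(1+|z|^3)).
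\]
For both signs, $p_tb_\pm+p_t'/2\pm\partial_tF_t=p_t'$. Since $p_t'(x)=(\lambda_t\lambda_t')(u)$,
\begin{equation}\label{mom}
\begin{gathered}
\E(U_{t'}-u|U_t=u)=\varepsilon^2(\lambda_t\lambda_t')(u)+O_*(\varepsilon^3),\\
\E((U_{t'}-u)^2|U_t=u)=\varepsilon^2\lambda_t(u)^2+O_*(\varepsilon^3),\quad
\E(|U_{t'}-u|^3|U_t=u)=O_*(\varepsilon^3).
\end{gathered}
\end{equation}

\medskip\noindent
\textbf{Step 2.} Let $w$ be supported in $[1/(2M),1-1/(2M)]$, with $\|w\|_{C^2}=O_*(1)$. Let $\mathcal K$ be the set of the $k$ such that $[s_{k-1},s_k]\subset[s-\sqrt\Delta,s]$, so that $|\mathcal K|\geqslant c\Delta^{-1/2}$. Consider the weighted quadratic variation of the ranks
\[
S:=\frac1{N|\mathcal K|}\sum_{i=1}^N\sum_{k\in\mathcal K}\Gamma_k\Big(\frac{R^i_{k-1}}N,\frac{R^i_k}N\Big)\quad{\rm with}\quad\Gamma_k(u,v):=\frac{w(u)(v-u)^2}{\Delta_k}.
\]
Write $\lambda:=\lambda_s$, and let $f$ be a primitive of $2(w\lambda^3)'/\lambda$. We claim that
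\begin{equation}\label{lin}
\var\Big(S-\frac1N\sum_{i=1}^Nf(U^i_s)\Big)=O_*\Big(\frac{\Delta^{1/2}}N\Big).
\end{equation}
One has $R^i_k/N-U^i_k=N^{-1}\sum_j(\mathbf 1_{U^j_k\leqslant U^i_k}-U^i_k)$ and $\|\Gamma_k\|_{C^2}=O_*(1/\Delta)$. Expand $\Gamma_k$ to the first order at $(U^i_{k-1},U^i_k)$. The remainder is $O_*(1/(N\Delta))$ by the Dvoretzky-Kiefer-Wolfowitz inequality. The first order terms form double averages over $(i,j)$, whose kernels are bounded by $O_*(1/\Delta)$ and centered in the $j$-th variable. Their diagonal and degenerate parts are also $O_*(1/(N\Delta))$. Therefore
\[
S={\rm const.}+\frac1N\sum_{i=1}^N\zeta^i+O_*\Big(\frac1{N\Delta}\Big),
\]
where $\zeta^i$ is the value on the $i$-th path of
\[
\zeta:=\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\Big[\Gamma_k(U_{k-1},U_k)+\int_{U_{k-1}}^1a_k+\int_{U_k}^1a^*_k\Big],
\]
with $a_k(u):=\E(\partial_1\Gamma_k(u,U_k)|U_{k-1}=u)$ and $a_k^*(v):=\E(\partial_2\Gamma_k(U_{k-1},v)|U_k=v)$. On $J$, (\ref{mom}) gives
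\[
a_k=w'\lambda^2-2w\lambda\lambda'+O_*(\Delta^{1/2})\quad{\rm and}\quad
a_k^*=-2w'\lambda^2-2w\lambda\lambda'+O_*(\Delta^{1/2}).
\]
Outside $J$, $a_k$ vanishes. By (\ref{four}), the integral of $|a^*_k|$ outside $J$ is at most
\[
O_*(1/\Delta)\,\mathbb P(|U_k-U_{k-1}|\geqslant1/(4M))=O_*(\Delta).
\]
Next, $\Gamma_k(U_{k-1},U_k)$ equals $(w\lambda^2)(U_{k-1})+O_*(\Delta^{1/2})$ plus a martingale increment which is $O_*(1)$. The average of these increments over $\mathcal K$ is $O_*(\Delta^{1/4})$. By (\ref{four}), replacing $U_{k-1}$ and $U_k$ by $U_s$ in the remaining terms also costs $O_*(\Delta^{1/4})$. Thus
\[
\zeta=(w\lambda^2)(U_s)-\int_{U_s}^1(w'\lambda^2+4w\lambda\lambda')+O_*(\Delta^{1/4}).
\]
The function of $U_s$ on the right has the derivative $2w'\lambda^2+6w\lambda\lambda'=f'$. The paths are independent and $(N\Delta)^{-2}\leqslant\Delta^{1/2}/N$, so (\ref{lin}) follows.

\medskip\noindent
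\textbf{Step 3.} Fix $x\in\R$ and put $u_*:=F_s(x)$. If $u_*\notin[2/M,1-2/M]$, then $\var(\widehat F_s(x))\leqslant2/(NM)$. Otherwise, take two smooth functions $\chi,\psi:[0,1]\to[0,1]$ with $\|\chi\|_{C^3}+\|\psi\|_{C^3}=O_*(1)$, such that
\begin{itemize}
\item $\chi$ is nonincreasing, equals $1$ on $[0,u_*-1/M]$ and vanishes on $[u_*,1]$;
\item $\psi$ equals $1$ on $[1/M,1-1/M]$ and is supported in $[1/(2M),1-1/(2M)]$.
\end{itemize}
Set
\[
\kappa:=\frac{\int_0^1\lambda\chi'}{\int_0^1\psi}\quad{\rm and}\quad
w(u):=\frac1{2\lambda(u)^3}\int_0^u(\lambda\chi'-\kappa\psi).
\]
By the choice of $\kappa$, the function $w$ fulfills the conditions of Step 2. Here $f'=\chi'-\kappa\psi Q_s'$, that is
\[
f(U_s)+\kappa X_s=\chi(U_s)+\kappa\int_{1/2}^{U_s}\frac{1-\psi}\lambda+{\rm const.}
\]
By (\ref{lam}), $|\kappa|\leqslant Cs^{-1/2}$, and the second moment of the middle term on the right is at most
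\[
C\int_0^{1/M}\log^2(Mu)du\leqslant C/M .
\]
Also, $\E[(\chi(U_s)-\mathbf 1_{U_s\leqslant u_*})^2]\leqslant1/M$. Since $S+\kappa\overline X_s$ is $\mathcal R$-measurable, (\ref{lin}) gives, for an absolute $\mathfrak p$,
\[
\E[\var(\widehat F_s(x)|\mathcal R)]\leqslant\var(\widehat F_s(x)-S-\kappa\overline X_s)\leqslant\frac CN\Big(\frac1M+M^{\mathfrak p}\Delta^{1/2}\Big).
\]
Taking $4\gamma:=1/(2\mathfrak p+4)$ and $M:=\Delta^{-4\gamma}$ proves (\ref{cdf}).

\medskip\noindent
\textbf{Step 4.} Let $\widehat F'_s$ be the empirical distribution function of the replica. Since $\mathbf X$ and $\mathbf X'$ have the same ranks at time $s$,
\[
\frac1N\sum_{i=1}^N|X^i_s-X'^i_s|=\int_\R|\widehat F_s-\widehat F'_s| .
\]
Moreover, $\E[(\widehat F_s-\widehat F'_s)^2]=2\E[\var(\widehat F_s|\mathcal R)]\leqslant2F_s(1-F_s)/N$. If $s<\Delta^{4\gamma}$, the expectation of the integral is thus at most $C\sqrt{s/N}$. Otherwise, the geometric mean of this bound and (\ref{cdf}) shows that it is at most $C\Delta^\gamma N^{-1/2}\int(F_s(1-F_s))^{1/4}$. The last integral is bounded, so (\ref{l1}) holds in both cases. \qed

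\subsection{Proof of Theorem \ref{main}}
Three lemmas are needed. They are proved in Subsubsection \ref{slem}. The first one is where convexity is used.

\begin{lemma}\label{convex}
Let $\mathsf g$ be the standard Gaussian measure on a Euclidean space, $\mathcal C$ a nonempty open convex set, and $G$ a $C^1$ function with a bounded gradient. Define the probability measures $\mu\propto\mathbf 1_{\mathcal C}e^G\mathsf g$ and $\nu_\theta\propto\mathbf 1_{\mathcal C}e^{\langle\theta,.\rangle}\mathsf g$. If $Y,Y',Y''$ are independent with law $\mu$, then for every vector $\theta$,
\[
\TV(\mu,\nu_\theta)\leqslant C_0\Big(\big[\E\|\nabla G(Y)-\nabla G(Y')\|^2\big]^{1/2}+\E|\langle\theta-\nabla G(Y''),Y-Y'\rangle|\Big),
\]
where $C_0$ is an absolute constant.
\end{lemma}

\noindent
Put $\mathfrak w_k:=\Delta+\mathbf 1_{k=q}$, so that $\sum_k\mathfrak w_k\leqslant T+1$. For $x\in\R^q$, put $|x|_k:=\max_{|l-k|\leqslant1}|x_l|$.

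\begin{lemma}\label{grad}
For $a,b\in\mathcal B$ and $x,x'\in\R^q$, one has $|\partial_kG_b(x)|\leqslant C\mathfrak w_k$ and
\[
|\partial_kG_a(x)-\partial_kG_b(x')|\leqslant C\mathfrak w_k(\|a-b\|_{C^2}+|x-x'|_k).
\]
If $\max_l|x_l-x_{l-1}|\leqslant1$, then $|\partial_kG_b(x)-\partial_kG_b(\tau x)|\leqslant Ce^{-c/\Delta}$.
\end{lemma}

\noindent
A quantity is called \emph{negligible} if it is $O(N^{-p})$ for every $p$, uniformly in $b\in\mathcal B$. Put $\eta:=(\log N)^{-3/4}$ and $\check X^i_k:=Q^b_{s_k}(R^i_k/(N+1))$.

\begin{lemma}\label{order}
For every $k$, $\sum_i\E|X^i_k-\check X^i_k|^2\leqslant Cs_k\log N$. Outside an event of negligible probability, the three following bounds hold:
\[
\max_{i}\max_{k:\,s_k\geqslant\eta}|\tau X^i_k-\tau\check X^i_k|\leqslant\varrho_N,\quad
\max_{i,k}|X^i_k-X^i_{k-1}|\leqslant1,\quad
\max_k|\overline X_k-\E X_k|\leqslant\varrho_N .
\]
\end{lemma}

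\subsubsection{Steps of the proof}
Let $\Omega_N:=\{\|\widehat b-b\|_{C^2}\leqslant\varrho_N\}$. This event belongs to $\mathcal R$, and its probability is at least $1-C/N$ by Proposition \ref{pilot}. Note that
\begin{equation}\label{par}
\varrho_N\sqrt N\Delta^\gamma=N^{-1/m},\qquad N\varrho_N^2\Delta\leqslant N^{-18/m},\qquad\eta^2\log N=(\log N)^{-1/2}.
\end{equation}

\medskip\noindent
\textbf{Step 1.} Put $Y^i_k:=X^i_k-\overline X_k$. When $b=0$, the array $Y$ has the law $\mathsf g$ and is independent of the means. So, under $\mathbb P_b$, its conditional law given $\mathcal R$ is
\[
\mu(dy)\propto\mathbf 1_{\mathcal C}(y)\exp\Big(\sum_{i=1}^NG_b\big((y^i_k+\overline X_k)_k\big)\Big)\mathsf g(dy).
\]
Since $\sum_i\max_k|y^i_k|^2\leqslant T\|y\|^2$, a linear form $y\mapsto\sum_{i,k}\theta^i_ky^i_k$ has a squared norm on $E$ at most $T\sum_i(\sum_k|\theta^i_k|)^2$. Let $\mathbf X',\mathbf X''$ be such that $\mathbf X,\mathbf X',\mathbf X''$ are conditionally i.i.d. given $\mathcal R$. Lemma \ref{convex}, applied conditionally on $\mathcal R$, gives
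\begin{equation}\label{tv}
\E[\mathbf 1_{\Omega_N}\TV(\mu,\mathcal L(Y^*|\mathcal R))]\leqslant C(\mathcal A_1^{1/2}+\mathcal A_2),
\end{equation}
where
\begin{align*}
\mathcal A_1&:=\sum_i\E\Big[\Big(\sum_k|\partial_kG_b(X^i)-\partial_kG_b(X'^i)|\Big)^2\Big],\\
\mathcal A_2&:=\sum_{i,k}\E\big[\mathbf 1_{\Omega_N}|\widehat\theta^i_k-\partial_kG_b(X''^i)|\,|X^i_k-X'^i_k|\big].
\end{align*}

\medskip\noindent
\textbf{Step 2.} The replicas have the same law and the same ranks as $\mathbf X$. So Lemma \ref{order} applies to them, with the same $\check X$. Its exceptional events contribute negligible terms to $\mathcal A_1$ and $\mathcal A_2$, by the boundedness of $\partial_kG_b$ and the Cauchy-Schwarz inequality. Negligible terms are omitted below.

Call $k$ \emph{early} if $s_{k-1}<\eta$, and \emph{late} otherwise. For $N$ large enough, the early indices satisfy $s_{k+1}\leqslant2\eta$, and their total weight $\sum\mathfrak w_k$ is at most $2\eta$. By Lemma \ref{grad},
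\[
\mathcal A_1\leqslant C\sum_k\mathfrak w_k\sum_i\E|\tau X^i-\tau X'^i|_k^2 .
\]
For an early $k$, the inner sum is at most $C\eta\log N$ by Lemma \ref{order}. For a late $k$, the same lemma gives $|\tau X^i-\tau X'^i|_k^2\leqslant2\varrho_N|X^i-X'^i|_k$. By (\ref{l1}), the inner sum is then at most $C\varrho_N\sqrt N\Delta^\gamma$.

On $\Omega_N$, $|\widehat X^i_k-\check X^i_k|\leqslant C\varrho_N$ by Remark \ref{rem}. Lemma \ref{grad} therefore gives
\[
\mathcal A_2\leqslant C\sum_k\mathfrak w_k\sum_i\E\big[(\varrho_N+|\tau\check X^i-\tau X''^i|_k)\,|X^i_k-X'^i_k|\big].
\]
For a late $k$, the first factor is at most $2\varrho_N$, and (\ref{l1}) applies. For an early $k$, use (\ref{l1}) for the term containing $\varrho_N$, and the Cauchy-Schwarz inequality with Lemma \ref{order} for the other one. Altogether, by (\ref{par}),
\begin{equation}\label{a12}
\mathcal A_1+\mathcal A_2\leqslant C(\varrho_N\sqrt N\Delta^\gamma+\eta^2\log N)\leqslant C(\log N)^{-1/2}.
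\end{equation}

\medskip\noindent
\textbf{Step 3.} It remains to fill in the paths between the dates. Put $Z^i:=X^i-{\rm lin}((X^i_k)_k)$. Given $\mathcal R$ and $Y=y$, the restrictions of the $Z^i$ to the steps are independent. By Remark \ref{rem}, each of them has the law of a Brownian bridge reweighted by
\[
z\longmapsto\exp\Big(-\int_{s_{k-1}}^{s_k}V_b\big({\rm lin}((y^i_l+\overline X_l)_l)_t+z_t\big)dt\Big).
\]
Consider the $\mathcal R$-measurable event on which $\Omega_N$ and the third bound of Lemma \ref{order} hold. There, $\max_k|\overline X_k-\widehat\mu_k|\leqslant C\varrho_N$. So the above exponent differs by at most $C\varrho_N\Delta$ from that of stage (3) of the method, uniformly in $y$ and $z$.

Two probability measures whose log-likelihood ratio is bounded by $\epsilon\leqslant1$ have a Kullback-Leibler divergence $O(\epsilon^2)$. There are at most $NT/\Delta$ bridges. So the divergence between $\mathcal L_b(Z|\mathcal R,Y=y)$ and $\mathcal L(Z^*|\mathcal R,Y^*=y)$ is at most $CN\varrho_N^2\Delta$, for every $y$. Pinsker's inequality, (\ref{par}), (\ref{tv}) and (\ref{a12}) now prove (\ref{cond}).

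By (\ref{cond}), $\mathbf X^*$ and $\mathbf X$ have laws which are uniformly close in total variation, and so do their centered versions. The process $\mathbf X^*$ is simulated from ranks and means, and its centered version from ranks alone. This gives the two equivalences. \qed

\subsubsection{Proofs of the lemmas}\label{slem}
\begin{proof}[Proof of Lemma \ref{convex}]
We use two classical facts.
\begin{itemize}
\item A probability measure $\nu=e^{-H}dx$ on an open convex set, with $\nabla^2H\geqslant{\rm Id}$, satisfies the logarithmic Sobolev inequality ${\rm KL}(\mu|\nu)\leqslant\frac12\int\|\nabla\log(d\mu/d\nu)\|^2d\mu$ (see \cite{BL}).
\item If a real variable $\xi$ has a log-concave law and $\mathbb P(|\xi|\leqslant x)\geqslant3/4$, then $\mathbb P(|\xi|>tx)\leqslant3^{-(t+1)/2}$ for all $t\geqslant1$ (Borell's lemma \cite{Bo}).
\end{itemize}
Put $\overline\theta:=\E\nabla G(Y)$ and $\ell(y):=\langle\theta-\overline\theta,y-\E Y\rangle$. By Jensen's inequality,
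\[
a:=[\E\|\nabla G(Y)-\overline\theta\|^2]^{1/2}\quad{\rm and}\quad d:=\E|\ell(Y)|
\]
are bounded by the two terms of the statement. We may assume that $a$ and $d$ are smaller than a small absolute constant.

By the first fact and Pinsker's inequality, $\TV(\mu,\nu_{\overline\theta})\leqslant a/2\leqslant1/8$. By Markov's inequality, $\mu(|\ell|>8d)\leqslant1/8$. Hence $\nu_{\overline\theta}(|\ell|\leqslant8d)\geqslant3/4$. Under $\nu_{\overline\theta}$, the affine function $\ell$ has a log-concave law. So the second fact gives $\int|e^\ell-1|d\nu_{\overline\theta}\leqslant C_0d$. Since $\nu_\theta\propto e^\ell\nu_{\overline\theta}$, this integral bounds $\TV(\nu_{\overline\theta},\nu_\theta)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{grad}]
Let $v_b(\varepsilon,x,y)$ be the logarithm in (\ref{r}). Then
\[
G_b(x)=B_b(x_q)+\sum_kv_b(\sqrt{\Delta_k},x_{k-1},x_k).
\]
The first term satisfies the claims because $B_b'=b=b\circ\tau$. For the others,
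\[
\nabla_{x,y}v_b=-\varepsilon^2\,\widetilde\E\int_0^1(1-s,s)\,V_b'(x+s(y-x)+\varepsilon\beta_s)ds,
\]
where $\widetilde\E$ refers to the law of $\beta$ reweighted by the exponential in (\ref{r}). This weight lies between two positive constants. So $\varepsilon^{-2}\nabla_{x,y}v_b$ is bounded, and Lipschitz in $(x,y)$ and in $b$ for $\|.\|_{C^2}$.

Now suppose that $|x-y|\leqslant1$ and $(\tau x,\tau y)\neq(x,y)$. Then $x,y,\tau x,\tau y$ all lie above $A+1$, or all below $-A-1$. At both $(x,y)$ and $(\tau x,\tau y)$, the integrand vanishes unless $\varepsilon\|\beta\|_\infty\geqslant1$. This event has a probability at most $Ce^{-c/\varepsilon^2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{order}]
By (\ref{lam}), $Q_t(u)$ is a $C\sqrt t$-Lipschitz function of $\log(u/(1-u))$. For the $j$-th of $N$ uniform order statistics, this logarithm has the law of $\log\xi_j-\log\xi'_{N+1-j}$, where $\xi_j$ and $\xi'_j$ denote independent Gamma variables of shape $j$. Since $\E\log^2(\xi_j/j)\leqslant C/j$, summing over $j$ gives the first claim.

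By the Dvoretzky-Kiefer-Wolfowitz inequality,
\[
\max_{i,k}|U^i_k-R^i_k/(N+1)|\leqslant N^{-1/2+1/m}
\]
outside an event of negligible probability. For $t\geqslant\eta$, the Lipschitz constant of $\tau\circ Q_t$ is at most $1/\min_{|x|\leqslant A+2}p_t(x)\leqslant Ce^{C/\eta}=N^{o(1)}$. This gives the first of the three bounds. The two others follow from Gaussian and Hoeffding tail bounds, because $b$ is bounded.
\end{proof}

\subsection{Proof of Proposition \ref{converse}}
Since $n=o(N^{1/m})$, one can choose $\omega=\omega_N\to\infty$ such that
\[
K:=N\omega^{-2m}\longrightarrow\infty\quad{\rm and}\quad Nn\omega^{-2m-2}\longrightarrow0 .
\]
Let $\chi\neq0$ be smooth and supported in $[-A,A]$. Put $\Psi(x):=c\,\omega^{-m-2}\chi(x)\cos(\omega x)$ and $b:=\Psi''$. For $c$ small enough, $b\in\mathcal B$. We compare the drifts $0$ and $b$.

The statistic $\sum_i\int_0^Tb(X^i_t)dX^i_t$ has mean $0$ under $\mathbb P_0$, and a mean of order $K$ under $\mathbb P_b$. Its variance is $O(K)$ under both. So $\TV(\mathcal L_0(\mathbf X),\mathcal L_b(\mathbf X))\to1$.

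Next, if $Z$ is standard Gaussian, three integrations by parts give
\[
|\E\,b'(x+\sqrt vZ)|\leqslant C\min(\omega^{1-m},\omega^{-m-2}v^{-3/2}).
\]
At time $t$, a Brownian bridge of length $\varepsilon^2$ has a variance $v\geqslant\min(t,\varepsilon^2-t)/2$. So the exponent in (\ref{r}) has a mean $O(\omega^{-m-1})$. It is also bounded by $C\omega^{1-m}$, and $\omega^{2-2m}\leqslant\omega^{-m-1}$. Since $\|B_b\|_\infty\leqslant C\omega^{-m-1}$, we get $\|r_b\|_\infty\leqslant C\omega^{-m-1}$.

The Kullback-Leibler divergence between the two laws of $(X^i_{kT/n})_{i,k}$ is thus at most $CNn\omega^{-2m-2}$, which tends to $0$. Markov kernels do not increase the total variation distance, so the triangle inequality gives the result. \qed

\end{document}
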